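\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\underline{1}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the semistability conditions for distributed cooperative droop controlled DC microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected resistive DC microgrid with droop control and distributed PI current sharing over a connected undirected graph is considered. Xiang, Wang, Li and Wei gave two sufficient conditions for its semistability, each combining uniformity assumptions on the parameters with a sector assumption and a bound on the filter time constants. This paper gives a short, self-contained proof of their theorem in full. The zero eigenvalue is handled by inspecting the node of lowest voltage. The nonzero eigenvalues are handled, under both conditions, by the real and imaginary parts of one scalar equation. No rank computation or Routh--Hurwitz criterion is needed. The proof also admits zero proportional gains and zero droop resistances, and it recovers the steady state formulas.
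\end{abstract}

\section{Introduction}
Photovoltaic panels, batteries and many electronic loads operate on direct current, which makes DC microgrids a natural way to connect them. The generators of such a grid should carry the load in proportion to their ratings. Droop control achieves this only approximately, since line resistances make the terminal voltages differ. A secondary controller that integrates the mismatch between neighbors removes the error, provided that the closed loop converges. The limit depends on the initial state, so the property to be proved is semistability \cite{BB}.

In \cite{XWLW}, Xiang, Wang, Li and Wei studied this problem for voltage controlled generators with filtered current measurements and a distributed PI controller. Their main result, Theorem~1 of that paper, gives two sufficient conditions for semistability. Its proof has two parts. The first shows that the zero eigenvalue is simple. It factors the system matrix in two ways and computes the ranks of this matrix and of its square, separately for grids with and without shunt loads. The second passes to a matrix second-order system and quotes a Routh--Hurwitz test for quadratics with complex coefficients (see \cite{Frank} for such tests). The test is then checked for each condition, with subcases for the coefficients that may vanish.

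Later works treat related closed loops. In \cite{Tucci}, integral consensus control is analyzed under equal ratings or a commutation condition, by splitting the state space into invariant subspaces. In \cite{Cucuzzella}, sliding mode control is combined with consensus integrators whose sum is conserved. In \cite{Chen}, an economic dispatch controller is studied on the subspace where such a sum vanishes. These works concern other controllers, and we know of no proof of the theorem of \cite{XWLW} besides the original one.

This paper replaces both parts of that proof. The velocity of every solution lies in a fixed hyperplane, and a look at the node of lowest voltage shows that this hyperplane contains no nonzero equilibrium. This takes the place of the rank computations. Next, both conditions lead to the same scalar equation
\[
(1+\tau_0\lambda)z+r+\lambda^{-1}=0,
\]
with $z$ in a sector. Its real and imaginary parts yield one inequality, which takes the place of the Routh--Hurwitz test and its subcases.

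Several ingredients are borrowed. The change of variables, the conserved quantity and the two test vectors come from \cite{XWLW}. Restriction to an invariant hyperplane is standard in consensus problems \cite{Tucci,Chen}, and the lowest voltage argument is the classical discrete minimum principle. Separating real and imaginary parts is a familiar device, used for second-order consensus in \cite{YCC}. The contribution here is the common scalar form of the two conditions, the estimate in Lemma~\ref{lem}, and the short proof that results.

Section~\ref{sec2} recalls the droop controlled grid. Section~\ref{sec3} adds the distributed controller, proves the theorem and derives the steady state. Section~\ref{sec4} works through an example, and Section~\ref{sec5} concludes.

\section{Decentralized droop control}\label{sec2}
We use the model of \cite{XWLW}. There are $n$ generator nodes, with branch conductances $G_{kl}=G_{lk}\ge0$ for $k\ne l$ and shunt conductances $G_{kk}\ge0$. The voltages $U=(u_1,\dots,u_n)^T$ produce the currents $YU$, where
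\begin{equation}\label{eqY}
(YU)_k=G_{kk}u_k+\sum_{l\ne k}G_{kl}(u_k-u_l).
\end{equation}
The matrix $Y$ is symmetric, and
\[
U^TYU=\sum_kG_{kk}u_k^2+\sum_{k<l}G_{kl}(u_k-u_l)^2\ge0 .
\]
For a connected grid, therefore, $YU=0$ forces $U$ to be a multiple of the all-ones vector $\one$, and $Y$ is invertible exactly when $Y_s=\diag(G_{kk})$ is nonzero.

Node $k$ measures its current through a low-pass filter with time constant $\tau_k>0$ and has a droop resistance $R_k\ge0$. Put $D=\diag(\tau_k)$, $R=\diag(R_k)$ and $\tau_{max}=\max_k\tau_k$, and let $E$ be the identity matrix. The measured currents $I^m$ and the rated voltages $U^d$ obey
\begin{equation}\label{eqdroop}
D\dot I^m=-I^m+YU,\qquad U=U^d-RI^m .
\end{equation}

\section{Distributed current sharing control}\label{sec3}
Let $L$ be the Laplacian of an undirected information graph. The network is called \emph{connected} if both this graph and the electrical graph are connected; the two need not coincide. In that case $L=L^T\ge0$ has kernel spanned by $\one$.

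Let $\Upsilon=\diag(I_k^{max})>0$ contain the current ratings, $\Phi=\diag(\alpha_k)\ge0$ the proportional gains, and $\Psi=\diag(\beta_k)>0$ the integral gains. The distributed PI controller acts on the current ratios $x=\Upsilon^{-1}I^m$ by
\begin{equation}\label{eqPI}
\dot U^d=-\Phi L\dot x-\Psi Lx .
\end{equation}
Equations \eqref{eqdroop} and \eqref{eqPI} form the closed loop (III.4) of \cite{XWLW}. With $w=U^d+\Phi Lx$, the invertible change of variables $(I^m,U^d)\mapsto(x,w)$ turns it into
\begin{equation}\label{eqsys}
D\Upsilon\dot x=-\Upsilon x+YU,\qquad \dot w=-\Psi Lx,\qquad U=w-R\Upsilon x-\Phi Lx .
\end{equation}
Since $\one^TL=0$, the linear function
\begin{equation}\label{eqh}
h(w)=\one^T\Psi^{-1}w=\sum_k w_k/\beta_k
\end{equation}
is constant along solutions.

\subsection{Stability analysis}
The system is \emph{semistable} if every solution converges (see the Appendix). As in \cite{XWLW}, an inequality $M\ge N$ between real square matrices compares their quadratic forms. Equivalently, $\re v^*(M-N)v\ge0$ for all $v\in\mathbb C^n$.

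Let $M_s$ and $M_k$ be the symmetric and skew-symmetric parts of a real matrix $M$. In \cite{XWLW}, $\theta(M)$ is the largest $\theta\ge0$ such that
\begin{equation}\label{eqLMI}
\begin{bmatrix}M_s&0\\0&M_s\end{bmatrix}\pm\theta\begin{bmatrix}0&M_k\\M_k^T&0\end{bmatrix}\ge0 .
\end{equation}
It is said to exist if some $\theta\ge0$ is feasible, and it is $\infty$ if all are. At the vector with blocks $\re v$ and $\im v$, the quadratic form in \eqref{eqLMI} equals $\re v^*Mv\pm\theta\im v^*Mv$. So \eqref{eqLMI} says that
\begin{equation}\label{eqsector}
v^*Mv\in S_\theta:=\{z\in\mathbb C:\ \re z\ge\theta\,|\im z|\}\qquad\text{for all }v\in\mathbb C^n .
\end{equation}
This is the usual sector condition on the numerical range, see for example \cite{Qiu}. The set $S_\theta$ is closed under conjugation and positive scaling, and hence under inversion of its nonzero elements.

\begin{lemma}\label{lem}
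Let $\tau_0>0$, $r\ge0$, $0\le\theta<\infty$ and $z\in S_\theta$. If
\begin{equation}\label{eqscalar}
(1+\tau_0\lambda)z+r+\lambda^{-1}=0
\end{equation}
for some $\lambda\ne0$ with $\re\lambda\ge0$, then $(1+\theta^2)(\re z+r)\le\tau_0$.
\end{lemma}
\begin{IEEEproof}
Write $z=a+jb$ and $\lambda=\sigma+j\omega$. We may assume $a+r>0$ and, after conjugating if necessary, $\omega\ge0$. The real and imaginary parts of \eqref{eqscalar} are
\[
\tau_0\omega b=(1+\tau_0\sigma)a+r+\frac{\sigma}{|\lambda|^2},\qquad
\frac{\omega}{|\lambda|^2}=(1+\tau_0\sigma)b+\tau_0\omega a .
\]
The first gives $\tau_0\omega b\ge a+r$, so $b>0$ and $\tau_0\omega\ge a/b\ge\theta$. The second then gives $\omega/|\lambda|^2\ge(1+\theta^2)b$. Hence
\[
\tau_0\ge\frac{\tau_0\omega^2}{|\lambda|^2}\ge(1+\theta^2)\,\tau_0\omega b\ge(1+\theta^2)(a+r),
\]
as claimed.
\end{IEEEproof}

\medskip
The following is Theorem~1 of \cite{XWLW}, except that $\bar r$, $\bar u$ and the $R_k$ are also allowed to vanish.

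\begin{theorem}\label{thm}
Let the network be connected and let $\Phi=\bar r\Psi$ for some $\bar r\ge0$. Then system \eqref{eqsys} is semistable under either of the following conditions.
\begin{description}
\item[c1)] $R\Upsilon=\bar uE$ for some $\bar u\ge0$, $\theta(Y\Psi L)$ exists, and for some $\nu_1>0$,
\begin{gather}
\Upsilon+\bar uY\ge\nu_1Y\Psi L,\label{c1a}\\
(\nu_1+\bar r)\,\theta^2(Y\Psi L)+\bar r>\tau_{max}.\label{c1b}
\end{gather}
\item[c2)] $D=\tau E$, $\Psi=\beta E$, both $Y^{-1}$ and $\theta(Y\Upsilon)$ exist, and for some $\nu_2>0$,
\begin{gather}
Y^{-1}\Upsilon+R\Upsilon\ge\nu_2\beta L,\label{c2a}\\
(\nu_2+\bar r)\big(\theta^2(Y\Upsilon)+1\big)>\tau.\label{c2b}
\end{gather}
\end{description}
\end{theorem}
\begin{IEEEproof}
Let $\theta$ be $\theta(Y\Psi L)$ under c1) and $\theta(Y\Upsilon)$ under c2). If that value is infinite, take instead a finite $\theta$ large enough for \eqref{c1b} or \eqref{c2b}.

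Since $h$ is conserved, the hyperplane $H=\{(x,w):h(w)=0\}$ is invariant, and the velocity $(\dot x,\dot w)$ of any solution is itself a solution lying in $H$. It suffices to show that all eigenvalues of the system restricted to $H$ have negative real parts. The velocity then decays exponentially, so it is integrable and the solution converges. Suppose, to the contrary, that $(x,w)\ne0$ is an eigenvector with $h(w)=0$ whose eigenvalue $\lambda$ has $\re\lambda\ge0$.

\smallskip
i) $\lambda=0$. Take the eigenvector real. From $Lx=0$ we get $x=c\one$, with $c\ge0$ after a change of sign. Then \eqref{eqsys} gives
\begin{equation}\label{eqeq}
YU=c\Upsilon\one,\qquad w=U+cR\Upsilon\one .
\end{equation}
If $c>0$, then at a node $k$ of lowest voltage \eqref{eqY} gives $0<(YU)_k\le G_{kk}u_k$. So all entries of $U$, and hence of $w$, are positive, contradicting $h(w)=0$. If $c=0$, then $x=0$ and $Yw=0$. So $w$ is a multiple of $\one$, and $h(w)=0$ gives $w=0$, again a contradiction.

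\smallskip
ii) $\lambda\ne0$. Now $w=-\lambda^{-1}\Psi Lx$, so $x\ne0$ and
\begin{equation}\label{eqeig}
(E+\lambda D)\Upsilon x+YR\Upsilon x+(\bar r+\lambda^{-1})Y\Psi Lx=0 .
\end{equation}

Under c1), multiply \eqref{eqeig} by $x^*$. This gives $(1+\tau_0\lambda)d+(\bar r+\lambda^{-1})q=0$, where
\[
d=x^*(\Upsilon+\bar uY)x>0,\qquad \tau_0=\frac{x^*D\Upsilon x}{d}\in(0,\tau_{max}],\qquad q=x^*Y\Psi Lx\in S_\theta .
\]
As $(1+\tau_0\lambda)d\ne0$, we have $q\ne0$. So \eqref{eqscalar} holds with $z=d/q\in S_\theta$ and $r=\bar r$. By \eqref{c1a}, $d\ge\nu_1\re q$, and since $q\in S_\theta$,
\[
\re z=\frac{d\re q}{|q|^2}\ge\nu_1\frac{(\re q)^2}{|q|^2}\ge\frac{\nu_1\theta^2}{1+\theta^2}.
\]
Lemma~\ref{lem} yields $\nu_1\theta^2+(1+\theta^2)\bar r\le\tau_{max}$, contradicting \eqref{c1b}.

Under c2), multiply \eqref{eqeig} by $y^*$, where $y=Y^{-1}x$. This gives $(1+\tau\lambda)p+\rho+(\bar r+\lambda^{-1})\ell=0$, where
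\[
p=x^*Y^{-1}\Upsilon x=\overline{y^*Y\Upsilon y}\in S_\theta,\qquad \rho=x^*R\Upsilon x\ge0,\qquad \ell=\beta x^*Lx\ge0 .
\]
If $\ell=0$, then $p=-\rho/(1+\tau\lambda)$, and $\re p\ge0$ forces $\rho=0$. But then $Lx=R\Upsilon x=0$, and \eqref{eqeig} gives $x=0$. So $\ell>0$, and \eqref{eqscalar} holds with $\tau_0=\tau$, $z=p/\ell\in S_\theta$ and $r=\bar r+\rho/\ell$. By \eqref{c2a}, $\re z+r\ge\nu_2+\bar r$. Lemma~\ref{lem} yields $(1+\theta^2)(\nu_2+\bar r)\le\tau$, contradicting \eqref{c2b}.
\end{IEEEproof}

\begin{remark}
The value $\theta=0$, which the statement in \cite{XWLW} allows, needs no separate treatment here. The original argument for c1) infers $\im q=0$ from $\re q=0$, a step that uses $\theta>0$.
\end{remark}

\subsection{Steady state}
Step i) also gives the limit found in \cite[Theorem~2]{XWLW}. Put
\[
h_0=\one^T\Psi^{-1}\big(U^d(0)+\Phi L\Upsilon^{-1}I^m(0)\big).
\]

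\begin{theorem}\label{thmss}
Let the network be connected and let \eqref{eqsys} be semistable. If $Y_s\ne0$, then
\begin{equation}\label{eqss}
x(t)\to c\one,\qquad U(t)\to cY^{-1}\Upsilon\one,\qquad c=\frac{h_0}{\one^T\Psi^{-1}(Y^{-1}+R)\Upsilon\one}.
\end{equation}
If $Y_s=0$, then $x(t)\to0$ and $U(t)\to h_0\one/(\one^T\Psi^{-1}\one)$.
\end{theorem}
\begin{IEEEproof}
The limit is an equilibrium with $h(w)=h_0$, so it satisfies $x=c\one$ and \eqref{eqeq} for some real $c$. If $Y_s\ne0$, then $U=cY^{-1}\Upsilon\one$, and applying $h$ to $w$ gives \eqref{eqss}. The denominator is positive because $Y^{-1}\Upsilon\one$ has positive entries, by the lowest voltage argument. If $Y_s=0$, then $\one^TY=0$ forces $c=0$. So $U=w$ is a multiple of $\one$, and $h(w)=h_0$ determines it.
\end{IEEEproof}

\section{Numerical example}\label{sec4}
The three-node grid simulated in \cite{XWLW} has
\[
Y=\begin{bmatrix}3.5&-1&-2\\-1&3.7&-2.5\\-2&-2.5&4.75\end{bmatrix},\qquad L=3E-\underline{1}_3\underline{1}_3^T,
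\]
with $\Upsilon=30E$, $R=0.1E$, $D=0.01E$, $\Psi=100E$ and $\Phi=0$. Thus $\bar r=0$, a value that the original statement excludes and Theorem~\ref{thm} admits. Since $R\Upsilon=3E\ge L$, inequality \eqref{c2a} holds with $\nu_2=0.01$. Since $Y\Upsilon$ is symmetric positive definite, $\theta(Y\Upsilon)=\infty$ and \eqref{c2b} holds. The closed loop is therefore semistable.

One checks that $Y^{-1}\underline{1}_3=(30.975,\,33.125,\,32.6)^T/10.0875$. If every rated voltage starts at $48$\,V, Theorem~\ref{thmss} gives the common current $30c\approx14.57$\,A and the voltages $U\approx(44.73,\,47.83,\,47.07)^T$\,V. The converter simulation in \cite{XWLW} reports $14.56$\,A and $(44.71,\,47.83,\,47.07)^T$\,V.

\section{Conclusion}\label{sec5}
Both semistability conditions of Xiang, Wang, Li and Wei for connected DC microgrids have been derived from a conserved quantity, the minimum principle and one scalar inequality. The bounds \eqref{c1b} and \eqref{c2b} turn out to be two ways of ensuring the same requirement, $(1+\theta^2)(\re z+r)>\tau_0$.

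\appendix
\noindent\textbf{Definition} \cite{BB}\textbf{.} A linear system $\dot\xi=A\xi$ is \emph{semistable} if each of its solutions has a finite limit as $t\to\infty$.

This is the definition used in \cite{XWLW}, and it is unaffected by an invertible linear change of variables. The only stability result used in this paper is the textbook fact that the solutions of a finite-dimensional linear system decay exponentially when all its eigenvalues have negative real parts.

\end{document}
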